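\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A sharp communication threshold for the distributed outer approximation of the intersection of ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Each of $N$ agents holds an origin-centered ellipsoid in $\R^n$, given with $b$ bits of precision, and the network seeks a small ellipsoid covering the intersection. Existing protocols solve the covariance intersection relaxation of this L\"owner-John problem. We ask what it costs to do better. For large $N$, the relaxation comes within a factor $\sqrt{(2+\varepsilon)\ln N}$ of the optimal mean radius using $O(n^4b^2)$ bits per link. We prove that any protocol that guarantees $\sqrt{(2-\varepsilon)\ln N}$ must, in the worst case, send $\Omega(N^{1-\varepsilon})$ bits across any balanced cut, provided that $e^{C(\ln\ln N)^2}\le n\le N^{c}$ and $b\ge3\log_2n$. On a ring, this is nearly the cost of sending all the data to every agent. We also give a protocol that attains any factor $\alpha>1$ with $(1-\alpha^{-2})^{-(n-1)/2}$ bits per link, up to polynomial and logarithmic factors, regardless of $N$. On large rings with sufficiently precise data, this exponent is exact for fixed $n$ as $\alpha\to1$, and correct up to a constant factor in general. The lower bounds allow randomization and need no complexity assumption.
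\end{abstract}

\section{Introduction}
The outer L\"owner-John (L-J) ellipsoid of a convex set is the smallest ellipsoid that contains it. In estimation and control, the set is often an intersection of ellipsoids known to different agents. Aldana-L\'opez et al.~\cite{source} raised the problem of approximating this intersection through local interactions and proposed a continuous-time protocol. A discrete-time protocol followed in~\cite{dynamic}.

Both works optimize over convex combinations of the agents' information matrices, which is the Covariance Intersection (CI) method of sensor fusion~\cite{julier}. For two ellipsoids this loses nothing~\cite{kahan}. For $N$ ellipsoids it is a semidefinite relaxation, and the radius may be too large by a factor of order $\sqrt{\ln N}$~\cite{nrt}. This leaves open whether a network can approach the true L-J ellipsoid, or even improve on CI, without collecting all its data.

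Convex programs can be distributed cheaply through constraints consensus~\cite{nb} or cutting planes~\cite{vww}. However, verifying that an ellipsoid covers an intersection is a nonconvex maximization. For related radius problems, there are lower bounds in the oracle model~\cite{brieden} and conditional hardness results for a small power of the logarithm~\cite{vvyz}. Neither constrains agents with unlimited computing power. The space lower bound in~\cite{wy} concerns one pass over a list of points, with no interaction.

In this work, we show that the guarantee of CI is a sharp threshold for communication, including its constant. For large $N$ and a range of dimensions much smaller than $N$, improving the worst-case ratio $\sqrt{2\ln N}$ by any fixed percentage raises the traffic per link of a ring from $\mathrm{poly}(n,b)$ to nearly linear in $N$. The proof encodes set disjointness in rank-one sign tensors. It combines the boxes used in the tensor test of~\cite{dg} with the random-sign device of~\cite{kns,grsw}. The test in~\cite{dg} concerns sign tensors that pass with probability close to one, so we prove a decoding lemma for real tensors with very small local correlations. We also give a protocol that reaches the true L-J size to any accuracy with traffic independent of $N$, and lower bounds for its exponent.

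\textbf{Notation:} $[k]=\{1,\dots,k\}$. The Euclidean norm and unit ball are $|\cdot|$ and $\mathcal B$, and $|\cdot|_1$ is the $\ell_1$ norm. We write $A\preceq B$ if $B-A$ is positive semidefinite. $H_2$ is the binary entropy in bits. The positive constants $c,C$ may change between occurrences.

\section{Problem statement}
Consider $N$ agents on a connected undirected graph $\mathcal G$. Agent $i$ knows an information matrix $A_i=P_i^{-1}\in\R^{n\times n}$, $n\ge2$. The intersection of their ellipsoids is
\[
\K=\{y\in\R^n: y^\top A_iy\le1,\ i\in[N]\}.
\]
\begin{assumption}\label{as}
For an integer $b\ge1$, each $A_i$ is symmetric, has entries in $2^{-b}\mathbb Z$, and satisfies $2^{-b}I\preceq A_i\preceq2^bI$.
\end{assumption}

A matrix $Q\succeq0$ \emph{covers} $\K$ if $y^\top Qy\le1$ on $\K$. Its \emph{mean radius} is $r(Q)=\varphi(Q)^{-1/2}$, where $\varphi(Q)$ is any one of
\[
\tr(Q)/n,\qquad\det(Q)^{1/n},\qquad n/\tr(Q^{-1}),
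\]
extended by continuity to singular $Q$. These are the three size measures of~\cite{source} in homogeneous form. Each is concave and nondecreasing, with $\varphi(I)=1$ and $\varphi(Q)\le\tr(Q)/n$. All our results hold for each choice. The L-J problem is
\begin{equation}\label{eq:lj}
r^*=\min\{r(Q):Q\text{ covers }\K\}.
\end{equation}
CI restricts \eqref{eq:lj} to convex combinations of the $A_i$.

In a \emph{protocol}, agents exchange bits along edges for any number of rounds. They know $\mathcal G,n,b,\varphi$, and may use identifiers, shared randomness and unlimited local computation. The schedule of an edge depends only on its past traffic and the shared randomness, so silence carries no information. The protocol has \emph{ratio} $\alpha$ if, for every input, with probability at least $2/3$ each agent outputs a covering $Q$ with $r(Q)\le\alpha r^*$. Its \emph{load} is the worst-case total number of bits on the busiest edge. Its \emph{cost across} $S\subset[N]$ is the worst-case total on the edges between $S$ and its complement. Sending all the data to everyone gives ratio $1$ with load $O(Nn^2b)$.

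\section{Distributed outer ellipsoid computation}\label{sec:main}
Our two protocols share a center-of-gravity routine. Let $\Gamma\ge2$, and let $\mathcal A$ be a compact set of matrices $0\preceq A\preceq\Gamma I$ that contains $\Gamma^{-1}I$. Let $\mathcal D$ be a nonempty closed convex set of nonzero matrices $X\succeq0$, closed under adding positive semidefinite matrices. For $J\subset\mathcal A$, put
\[
F(X)=\max_{A\in\mathcal A}\tr(AX),\quad v_J=\min_{X\in\mathcal D}\max_{A\in J}\tr(AX).
\]
A \emph{$\theta$-oracle} maps $X\in\mathcal D$ to some $A\in\mathcal A$ with $\theta\tr(AX)\ge F(X)$. Given $\xi\in(0,1]$, start from $J=\{\Gamma^{-1}I\}$, $U=\infty$ and a minimizer $X$ of the trace on $\mathcal D$. Then repeat:
\begin{enumerate}
\item Query $X$, add the answer $A$ to $J$, and replace $U$ by $\min\{U,\tr(AX)\}$.
\item If $U\le(1+\xi)v_J$, return $J$, $U$ and the query $\hat X$ at which $U$ was attained.
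\item Otherwise, let $X$ be the centroid of the set $\mathcal L=\{X'\in\mathcal D:\tr(AX')\le U\ \forall A\in J\}$.
\end{enumerate}
On exit,
\begin{equation}\label{eq:exit}
F(\hat X)\le\theta U,\qquad U\le(1+\xi)v_J\le(1+\xi)\min_{\mathcal D}F.
\end{equation}

For $\mathcal A_{\rm net}=\{A_1,\dots,A_N,2^{-b}I\}$ and $\Gamma=2^b$, the network implements a $1$-oracle on a spanning tree. Each agent forwards the matrix of its subtree with the largest $\tr(A_iX)$, and the root broadcasts the winner. This takes $O(n^2b)$ bits per edge. Ties are broken by a common rule, so all agents compute the same queries and only input matrices are ever sent.

The \emph{CI protocol} runs the routine on $\mathcal A_{\rm net}$ with
\[
\mathcal D_{\rm CI}=\{X\succeq0:\tr(QX)\ge\varphi(Q)\ \forall Q\succeq0\}
\]
and outputs the best convex combination of the broadcast matrices. The \emph{L-J protocol} runs it with $\Gamma=n2^b$ and
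\begin{equation}\label{eq:outer}
\begin{aligned}
\mathcal A&=\{yy^\top:y\in\K\}\cup\{\Gamma^{-1}I\},\\
\mathcal D&=\{Q\succeq0:\varphi(Q)\ge1\},
\end{aligned}
\end{equation}
and outputs $\hat X/(\theta U)$. Its oracle, built in the proof of Theorem~\ref{th:two}, probes $\K$ in finitely many directions through inner runs on $\mathcal A_{\rm net}$. We can now state the results.

\begin{theorem}\label{th:one}
For each $\varepsilon\in(0,1)$ there are $c,C,N_0>0$ such that the following hold on every connected graph with $N\ge N_0$ agents, under Assumption~\ref{as}.

(a) For a suitable $\xi$, the CI protocol has ratio $\sqrt{(2+\varepsilon)\ln N}$ and load at most $Cn^4b^2$.

(b) Let $e^{C(\ln\ln N)^2}\le n\le N^c$ and $b\ge3\log_2n$. Every protocol with ratio $\sqrt{(2-\varepsilon)\ln N}$ has cost at least $|S|N^{-\varepsilon}$ across every $S$ with $N^\varepsilon\le|S|\le N/2$.
\end{theorem}

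\begin{theorem}\label{th:two}
Let $\alpha>1$ and $\Delta=1-\alpha^{-2}$. The following hold on every connected graph, under Assumption~\ref{as}.

(a) For a suitable oracle and $\xi$, the L-J protocol has ratio $\alpha$ and load at most $\mathrm{poly}(n,b,\ln\Delta^{-1})\,\Delta^{-(n-1)/2}$.

(b) Let $2^b\ge32n/\Delta$ and $(24\sqrt n/\Delta)^n\le|S|\le N/2$. Every protocol with ratio $\alpha$ has cost across $S$ at least
\[
cn^{-2}\max\{(3\Delta)^{-(n-1)/2},\Delta^{-cn}\}-C,
\]
with absolute constants $c,C$. The lower limit on $|S|$ may be replaced by $C_n\Delta^{-(n-1)/2}$, where $C_n$ depends only on $n$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:one}(a) assembles known ideas~\cite{nrt,vww}, and the main result is part (b). It gives load $\Omega(N^{1-\varepsilon})$ on a ring and $\Omega(N^{1/2-\varepsilon})$ on a square grid. For the smallest $n,b$ allowed, CI needs only $(\ln N)^{O(\ln\ln N)}$. On expanders, where all cuts are wide, the result bounds total traffic but gives no useful bound per link.
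\end{remark}

\begin{remark}
Consider Theorem~\ref{th:two} on large rings, with $b=\lceil\log_2(32n/\Delta)\rceil$. For fixed $n$ and $\gamma\to0$, the optimal load for ratio $1+\gamma$ is $\gamma^{-(n-1)/2}$ up to logarithms. For $\alpha\ge\sqrt2$, it is $e^{\Theta(n/\alpha^2)}$ up to factors polynomial in $n$. Taking $\Delta$ of order $N^{-2/(n-1)}$ shows that solving \eqref{eq:lj} exactly needs load $\Omega(N)$ in every fixed dimension $n\ge2$, already with $b=O(\ln N)$.
\end{remark}

\subsection{Application to sensor fusion}
If agent $i$ knows that a common unknown vector lies in its ellipsoid, then $\K$ is the exact uncertainty set of the network. The theorems then give the traffic needed to enclose it with a prescribed conservatism. If the $P_i$ are error covariances, the CI protocol provides weights for the usual consistent fusion rule~\cite{julier}. The output of the L-J protocol is a set enclosure, and we do not claim that it is a consistent covariance.

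\section{Communication analysis}
We first establish auxiliary results and then prove the theorems. We use the following published facts.

\begin{proposition}\label{pr}
(i) \cite{grunbaum} A halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

(ii) \cite{ks,razborov} Two parties holding $\X,\Y\subset[M]$ must exchange at least $c_0M$ bits to decide whether $\X\cap\Y=\emptyset$ with success probability $2/3$, even with shared randomness. Here $c_0>0$ is absolute.

(iii) \cite[Lemma 8.1]{lt} For $\eta>0$ there are $K,\kappa>0$ with the following property. Let $Z$ be a sum of independent centered variables bounded by $\delta$, with $\E Z^2=s^2$. If $t\ge K$ and $t\delta\le\kappa s$, then $\Pr(Z>ts)\ge e^{-(1+\eta)t^2/2}$.

(iv) \cite[Ch.~6]{ms} If $\Psi$ is $1$-Lipschitz for the Euclidean distance on a product of unit spheres of $\R^n$, then $\Pr(|\Psi-\E\Psi|>t)\le Ce^{-cnt^2}$ under the uniform measure.

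(v) \cite{dudley} For a convex body $\mathcal C\subset\mathcal B$ and $\xi\in(0,1]$, there is a polytope between $\mathcal C$ and $\mathcal C+\xi\mathcal B$ with at most $C_n\xi^{-(n-1)/2}$ facets.
\end{proposition}

For a uniform unit vector $\omega\in\R^n$ and $t\in(0,1)$, we also have
\begin{equation}\label{eq:cap}
\tfrac1{2n}(1-t^2)^{\frac{n-1}2}\le\Pr(|\omega_1|\ge t)\le(1-t^2)^{\frac{n-1}2}.
\end{equation}
Indeed, with $q=(n-1)/2$ and $s=1-t^2$, this probability equals $s^q\int_0^1x^{q-1}(1-sx)^{-1/2}dx/\mathrm B(q,\frac12)$. The integral lies between $1/q$ and the beta integral $\mathrm B(q,\frac12)\le\pi$.

\subsection{Auxiliary results for the protocols}
\begin{lemma}\label{le:cut}
The routine stops after $O(n^2\ln(\Gamma/\xi))$ queries.
\end{lemma}
\begin{proof}
Let $t_0=\min_{\mathcal D}\tr X>0$ and $\Omega=\{Y\succeq0:\tr Y\le1\}$. After the first query, $U\le\Gamma t_0$. Since $\Gamma^{-1}I\in J$, we have $\mathcal L\subset\Gamma^2t_0\Omega$ and $v_J\ge t_0/\Gamma$. While $U>(1+\xi)v_J$, the set $\mathcal L$ contains the translate of $\xi\Gamma^{-2}t_0\Omega$ by the minimizer defining $v_J$. After a query $X$ with answer $A$, the new $\mathcal L$ lies in the old one and in $\{X':\tr(AX')\le\tr(AX)\}$. Now apply Proposition~\ref{pr}(i) in dimension $n(n+1)/2$.
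\end{proof}
Padding each run to this length makes the message schedule independent of the input. The next lemma is a Gaussian form of the rounding argument of~\cite{nrt}.

\begin{lemma}\label{le:gauss}
If $Q$ covers $\K$, $X\succeq0$ and $N\ge3$, then $\tr(QX)\le\kappa_N\max_i\tr(A_iX)$, where
\[
\kappa_N=(2\ln N+\ln\ln N)/(1-1/\ln N).
\]
\end{lemma}
\begin{proof}
We may assume $\max_i\tr(A_iX)=1$. Let $y\sim\mathcal N(0,X)$. By homogeneity, $y^\top Qy\le\max_iy^\top A_iy$. For $0<s<1/2$,
\[
\E e^{sy^\top A_iy}=\det(I-2sA_iX)^{-1/2}\le(1-2s)^{-1/2}.
\]
Jensen's inequality gives $s\tr(QX)\le\ln N-\frac12\ln(1-2s)$. Take $1-2s=1/\ln N$.
\end{proof}

\subsection{Reduction from set disjointness}
\begin{lemma}\label{le:red}
Consider inputs indexed by $\X,\Y\subset[M]$, where the matrices in $S$ depend only on $\X$ and the others only on $\Y$. Suppose that $r^*\ge\rho$ if $\X\cap\Y\ne\emptyset$, and $r^*<\rho/\alpha$ otherwise. Then every protocol with ratio $\alpha$ has cost at least $c_0M$ across $S$.
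\end{lemma}
\begin{proof}
Two parties simulate $S$ and its complement, exchanging only the bits that cross the cut. A correct output has $r(Q)<\rho$ exactly when $\X\cap\Y=\emptyset$. Apply Proposition~\ref{pr}(ii).
\end{proof}

We will estimate $r^*$ in two ways. If $\K\subset\rho\mathcal B$, then $r^*\le\rho$. If a random vector $y\in\K$ has $\E yy^\top=\rho^2I/n$, then every covering $Q$ has $\varphi(Q)\le\tr(Q)/n\le\rho^{-2}$, so $r^*\ge\rho$. The following lemma lets us work with degenerate ellipsoids.

\begin{lemma}\label{le:round}
Let $0\preceq B\preceq nI$, $\xi\in(0,1]$ and $2^b\ge4n/\xi$. Some $A$ satisfying Assumption~\ref{as} has $B\preceq A\preceq B+\xi I$.
\end{lemma}
\begin{proof}
Round the entries of $B+\xi I/2$ symmetrically. The error has operator norm at most $n2^{-b}\le\xi/4$.
\end{proof}

\subsection{A family of constraints on tensors}\label{sec:tensor}
Fix $\eta\in(0,1/40)$. In this subsection $N$ is large in terms of $\eta$, and implied constants may depend on $\eta$. Put
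\[
L=\ln N,\qquad\delta=L^{-2},\qquad k_0=32\eta^{-2}\ln L.
\]
Let $m$ be the largest power of two with $mk_0\le(1-\eta)\log_2N$. Let $k=\lceil(1-\eta)(\log_2N)/m\rceil$ and $d=m^k$. Then $k_0\le k\le2k_0+1$ and
\begin{equation}\label{eq:par}
2^{mk}=N^{1-\eta+o(1)},\quad2^k=L^{O(1)},\quad d=e^{O(\ln^2L)}.
\end{equation}

Identify $\R^d$ with functions $x:[m]^k\to\R$. A \emph{box} is a pair $z,w\in[m]^k$. For $u\in\{0,1\}^k$, its corner $[z,w]_u$ has $t$-th coordinate $z_t$ if $u_t=0$ and $w_t$ otherwise. For $a\in\{\pm1\}^k$, write $a^u=\prod_ta_t^{u_t}$ and
\[
\hat x(z,w,a)=\E_u\,x([z,w]_u)\,a^u.
\]
Averages are uniform unless stated otherwise. Parseval's identity gives $\sum_a\hat x(z,w,a)^2=\E_ux([z,w]_u)^2$, so
\begin{equation}\label{eq:pars}
|x|^2/d=\E_{z,w}\textstyle\sum_a\hat x(z,w,a)^2.
\end{equation}
We control the small and the large coefficients in \eqref{eq:pars} separately. Random signs handle the small ones.

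\begin{lemma}\label{le:sign}
There is a set $\Sigma$ of at most $\lceil N^{1-\eta}\rceil$ sign vectors in $\R^{2^k}$ such that any $v$ with $|\sigma^\top v|\le1$ for all $\sigma\in\Sigma$ satisfies
\[
\textstyle\sum_{a:|v_a|\le\delta}v_a^2\le1/((2-6\eta)L).
\]
\end{lemma}
\begin{proof}
Let $t^2=(2-6\eta)L$, and suppose that the sum equals $s^2>t^{-2}$. Then $ts>1$ and $t\delta/s\le t^2\delta\le2/L$. For uniform $\sigma$, Proposition~\ref{pr}(iii) shows that the small coordinates contribute more than $1$ to $\sigma^\top v$ with probability at least $N^{-(1-2\eta)}$. The contribution of the others is independent and symmetric. Thus $\{\sigma:\sigma^\top v>1\}$ has measure at least $N^{-(1-2\eta)}/2$, and $\lceil N^{1-\eta}\rceil$ independent samples all miss it with probability at most $e^{-N^\eta/2}$.

Halfspaces cut out at most $2^{(2^k+1)^2}=e^{L^{O(1)}}$ subsets of the sign cube. By a union bound, some sample meets all these sets.
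\end{proof}

For the large coefficients, we show that a function with a small bias has a stable sign after a few of its variables are averaged out. For $f:\{0,1\}^k\to\R$ and $T\subset[k]$, let $f_T$ be the average of $f$ over the variables in $T$. With $u\oplus e_t$ denoting $u$ with bit $t$ flipped, define
\[
\nu_f(T,u)=\#\{t\in[k]:f_T(u)f_T(u\oplus e_t)\le0\}.
\]
A \emph{random} $T$ contains each $t$ independently with probability $\eta$.

\begin{lemma}\label{le:stable}
If $|f|\le1$ and $|\E f|\ge\delta$, then
\[
\Pr\nolimits_{T,u}\big(|T|\le2\eta k,\ \nu_f(T,u)\le\eta k\big)\ge\delta^2/4.
\]
\end{lemma}
\begin{proof}
Let $\hat f(R)$, $R\subset[k]$, be the Fourier coefficients of $f$. Averaging over $T$ removes those with $R\cap T\neq\emptyset$, so
\[
W:=\E_{T,u}f_T^2=\textstyle\sum_R(1-\eta)^{|R|}\hat f(R)^2\ge\delta^2.
\]
The probability weights $p_R=(1-\eta)^{|R|}\hat f(R)^2/W$ satisfy $\sum_Rp_Re^{\eta|R|}\le\E f^2/W\le\delta^{-2}$. By Jensen's inequality, $\sum_Rp_R|R|\le2\ln(1/\delta)/\eta\le\eta k/8$. Therefore
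\begin{align*}
\E f_T^2\nu_f&\le\E\textstyle\sum_t\big(f_T(u)-f_T(u\oplus e_t)\big)^2\\
&=4W\textstyle\sum_Rp_R|R|\le W\eta k/2.
\end{align*}
Hence the event $\nu_f>\eta k$ contributes at most $W/2$ to $\E f_T^2$. Since $f_T^2\le1$, its complement has probability at least $W/2\ge\delta^2/2$. Finally, Chernoff's bound gives $\Pr(|T|>2\eta k)\le e^{-\eta k/3}\le\delta^2/4$.
\end{proof}

Let $\Lambda$ be the group of tuples $h=(h_1,\dots,h_k)$ of functions $h_t:[m]\to\{\pm1\}$, under pointwise multiplication. Write $a\approx_Th(w)$ if $a_t\ne h_t(w_t)$ for at most $\eta k$ indices $t\notin T$. Consider the constraints
\begin{align}
x(z)^2&\le1,\label{eq:c1}\\
\big(\textstyle\sum_a\sigma_a\hat x(z,w,a)\big)^2&\le1,\label{eq:c2}\\
2^{3\eta k}\,\E_{w_{T^c}}\textstyle\sum_{a\approx_Th(w)}\hat x(z,w,a)^2&\le1.\label{eq:c3}
\end{align}
There is one constraint \eqref{eq:c1} for each $z$, and one constraint \eqref{eq:c2} for each box and $\sigma\in\Sigma$. There is one constraint \eqref{eq:c3}, called a \emph{test}, for each $(z,T,w_T,h)$ with $|T|\le2\eta k$ and $h\in\Lambda$. Each left side is a positive semidefinite form bounded by $2^k|x|^2$. By \eqref{eq:par}, there are $N^{o(1)}$ tests for each $h$ and at most $N^{1-\eta+o(1)}$ constraints in total.

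\begin{lemma}\label{le:sound}
If $x$ satisfies all of \eqref{eq:c1}--\eqref{eq:c3}, then
\[
|x|^2/d\le1/((2-6\eta)L)+4/L^2.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{le:sign}, the coefficients with $|\hat x|\le\delta$ contribute at most the first term to \eqref{eq:pars}. Let $\Theta$ be the contribution of the others.

For each $(z,w,a)$, put $f(u)=x([z,w]_u)a^u$. Then $|f|\le1$ by \eqref{eq:c1}, and $\E f=\hat x(z,w,a)$. Call $(z,w,a,T)$ \emph{good} if $|T|\le2\eta k$ and $\nu_f(T,0)\le\eta k$. For fixed $u$, exchanging $z_t$ and $w_t$ wherever $u_t=1$ preserves the uniform measure on boxes and replaces $f(\cdot)$ by $a^uf(u\oplus\cdot)$. This keeps $\hat x^2$ and moves $u$ to $0$. Lemma~\ref{le:stable} therefore gives
\begin{equation}\label{eq:good}
\tfrac{\delta^2}4\Theta\le\E_{z,w,T}\textstyle\sum_a\hat x(z,w,a)^2\,\mathbf 1_{\rm good}.
\end{equation}

Fix $z,T,w_T,a_T$ with $|T|\le2\eta k$. These determine $f_T(0)$. For $t\notin T$, we have $f_T(e_t)=a_t\psi_t(w_t)$, where $\psi_t:[m]\to\R$ is also determined by the fixed data. Indeed, the corners averaged in $f_T(e_t)$ agree with $z$ outside $T\cup\{t\}$. For $t\notin T$, let $h_t(j)$ be the sign of $f_T(0)\psi_t(j)$, with sign $1$ at zero. For $t\in T$, let $h_t\equiv1$.

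If $t\notin T$ and $f_T(0)f_T(e_t)>0$, then $a_t=h_t(w_t)$. So every good completion $(w_{T^c},a_{T^c})$ has $a\approx_Th(w)$, with the same $h$. The test $(z,T,w_T,h)$ now gives
\[
\E_{w_{T^c}}\textstyle\sum_{a_{T^c}}\hat x(z,w,a)^2\,\mathbf 1_{\rm good}\le2^{-3\eta k}.
\]
There are at most $2^{2\eta k}$ choices of $a_T$. The right side of \eqref{eq:good} is thus at most $2^{-\eta k}\le L^{-6}$, and $\Theta\le4/L^2$.
\end{proof}

Next, we show that there are many disjoint groups of tests, each of which is indispensable for Lemma~\ref{le:sound}.

\begin{lemma}\label{le:groups}
There are $M_0\ge N^{1-\eta-H_2(20\eta)-o(1)}$ disjoint sets of tests $\mathcal T_1,\dots,\mathcal T_{M_0}$, each of size at most $N^{H_2(20\eta)+o(1)}$, with the following property. For each $\ell$, some random $x\in\{\pm1\}^d$ with $\E x=0$ and $\E xx^\top=I$ always satisfies every constraint outside $\mathcal T_\ell$.
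\end{lemma}
\begin{proof}
For $g\in\Lambda$, let $x_g(z)=\prod_tg_t(z_t)$. In each box, $\hat x_g$ equals $\pm1$ at $a=(g_t(z_t)g_t(w_t))_t$ and vanishes elsewhere. Hence $x_g$ satisfies \eqref{eq:c1} and \eqref{eq:c2}. Define the translation-invariant pseudometric
\[
\dist(g,h)=\frac1k\sum_t\min_{\varsigma=\pm1}\Pr\nolimits_j\big(\varsigma g_t(j)\ne h_t(j)\big).
\]
For $x_g$, the expectation in \eqref{eq:c3} is $\Pr(Z\le\eta k)$, where $Z$ counts the $t\notin T$ with $g_t(z_t)g_t(w_t)\ne h_t(w_t)$. These events are independent. If $\dist(g,h)\ge10\eta$, then $\E Z\ge8\eta k$ and
\[
\Pr(Z\le\eta k)\le2^{\eta k}\E2^{-Z}\le2^{\eta k}e^{-\E Z/2}\le2^{-3\eta k},
\]
so $x_g$ passes the test.

The tuples whose components are rows of the $m\times m$ Sylvester--Hadamard matrix form a subgroup of $\Lambda$ of order $d$. For $g$ uniform in any of its cosets, orthogonality gives $\E x_gx_g^\top=I$. Take a maximal family of cosets $\Lambda_1,\dots,\Lambda_{M_0}$ at mutual distance at least $20\eta$. A ball of radius $20\eta$ has at most $V=2^k2^{H_2(20\eta)mk}$ elements. By maximality and invariance, $M_0dV\ge2^{mk}$.

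Let $\mathcal T_\ell$ consist of the tests with $\dist(h,\Lambda_\ell)<10\eta$. These sets are disjoint by the triangle inequality, and each involves at most $dV$ values of $h$. The stated counts follow from \eqref{eq:par}. Take $x=\pm x_g$, with a random sign and $g$ uniform in $\Lambda_\ell$.
\end{proof}

\subsection{Separated orthonormal bases}
Given a family of orthonormal bases of $\R^n$, let $\mathcal C_\X$ be the convex hull of the vectors in the bases indexed by $\X$ and their negatives. Call the family \emph{$\beta$-separated} if $\mathcal C_\X\cap\mathcal C_\Y\subset\beta^{-1}\mathcal B$ whenever $\X\cap\Y=\emptyset$.

\begin{lemma}\label{le:bases}
For $\beta>1$, there is a $\beta$-separated family of size at least $n^{-2}(1-\beta^{-4})^{-(n-1)/2}$. There is also one of size $\lfloor e^{cn/\beta^2}/(Cn)\rfloor$, with absolute constants $c,C$.
\end{lemma}
\begin{proof}
Take a maximal family, of size $M$, in which vectors from different bases have inner products of modulus at most $\beta^{-2}$. Expanding $y^\top y$ with the two representations of $y\in\mathcal C_\X\cap\mathcal C_\Y$ gives $|y|^2\le\beta^{-2}$. No random basis can be added to the family, so \eqref{eq:cap} gives $Mn^2(1-\beta^{-4})^{(n-1)/2}\ge1$.

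For the second family, let $\Phi=[O_1,\dots,O_M]$ consist of independent uniform orthogonal matrices. Put $G=\Phi^\top\Phi-I$ and $s=\lceil2\beta^2\rceil+1$. For a fixed unit vector $v$ with blocks $v_\ell$, the norm $|\Phi v|$ is distributed as $|\sum_\ell|v_\ell|\omega_\ell|$ with independent uniform unit vectors $\omega_\ell$. This function is $1$-Lipschitz with second moment $1$. Proposition~\ref{pr}(iv) yields $\Pr(|v^\top Gv|>1/4)\le Ce^{-cn}$.

Take a $1/4$-net of at most $9^s$ unit vectors on each support of size at most $s$. For $M$ as stated, $C(9Mn)^se^{-cn}<1$. So some $\Phi$ has $|v^\top Gv|\le|v|^2/2$ for all $v$ with at most $s$ nonzero entries.

We pass to general $v\ne0$ by Maurey's sampling argument, as in~\cite{oliveira}. Let $v'$ be the average of $s$ independent vectors, each equal to $|v|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/|v|_1$. Since $G$ has zero diagonal, $\E v'^\top Gv'=(1-1/s)v^\top Gv$. Also, $\E|v'|^2=(1-1/s)|v|^2+|v|_1^2/s$. Hence
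\begin{equation}\label{eq:rip}
\big||\Phi v|^2-|v|^2\big|\le\tfrac12\big(|v|^2+|v|_1^2/(s-1)\big).
\end{equation}
Now let $y=\Phi p=\Phi q$, where $p,q$ have disjoint supports and $|p|_1,|q|_1\le1$. Applying \eqref{eq:rip} to $p-q$ gives $|p+q|^2=|p-q|^2\le4/(s-1)$. Applying it to $p+q$ gives $4|y|^2\le8/(s-1)$, so $|y|\le1/\beta$.
\end{proof}

\subsection{Proofs of the main results}
\noindent\textbf{Proof of Theorem~\ref{th:one}:}
(a) For $Q\succ0$, concavity and homogeneity give $\min_{X\in\mathcal D_{\rm CI}}\tr(QX)=\varphi(Q)$, attained at $X=\nabla\varphi(Q)$. By the minimax theorem, $v_J$ is the maximum of $\varphi$ on the convex hull of $J$. Every $A_i$ dominates $2^{-b}I$, so the output $Q$ has $\varphi(Q)=v_J$, and it covers $\K$. If $Q^*$ solves \eqref{eq:lj}, Lemma~\ref{le:gauss} and \eqref{eq:exit} give
\[
\varphi(Q^*)\le\tr(Q^*\hat X)\le\kappa_NF(\hat X)\le\kappa_N(1+\xi)\varphi(Q).
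\]
Take $\xi=\varepsilon/4$ and $N$ large. Lemma~\ref{le:cut} bounds the load.

(b) Choose $\eta<\min\{1/40,\varepsilon/9\}$ with $\eta+H_2(20\eta)<\varepsilon/2$. Let $c=\eta/2$, and use \eqref{eq:par} to choose $C$ so that $n\ge dL^2$. Split $\R^n$ into $\lfloor n/d\rfloor$ blocks of dimension $d$ and fewer than $d$ leftover coordinates. Impose \eqref{eq:c1}--\eqref{eq:c3} on each block and $y_j^2\le1$ on each leftover coordinate. This gives at most $N^{1-\eta/2+o(1)}\le N/2$ constraints.

Let $\mathcal T_\ell$ now include its copies on all blocks. By Lemma~\ref{le:groups}, for large $N$ we have $|\mathcal T_\ell|\le N^{\varepsilon/2}$ and $M:=\lfloor|S|N^{-\varepsilon/2}\rfloor\le M_0$. Given $\X,\Y\subset[M]$, assign one constraint per agent as follows:
\begin{itemize}
\item The agents in $S$ receive the tests in $\mathcal T_\ell$, $\ell\in[M]\setminus\X$.
\item The other agents receive all constraints except the tests in $\mathcal T_\ell$, $\ell\in\Y$.
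\end{itemize}
Both sides have enough agents, and spare agents receive the zero form. Each form is bounded by $2^k|y|^2\le n|y|^2$. Round them by Lemma~\ref{le:round} with $\xi=\eta/n$, which is possible since $2^b\ge n^3\ge4n^2/\eta$.

If $\X\cap\Y=\emptyset$, every constraint is held by some agent, and rounding only tightens it. By Lemma~\ref{le:sound}, every $y\in\K$ has
\[
|y|^2\le\frac n{(2-6\eta)L}+\frac{5n}{L^2}\le\frac n{(2-7\eta)L},
\]
and the same bound holds for $(r^*)^2$.

If $\ell\in\X\cap\Y$, no agent holds a test of $\mathcal T_\ell$. Draw the blocks of $y$ independently as in Lemma~\ref{le:groups}, and the leftover coordinates as independent signs. Then $\E yy^\top=I$, $|y|^2=n$ and $y/\sqrt{1+\eta}\in\K$. Hence $(r^*)^2\ge n/(1+\eta)$.

Since $(2-\varepsilon)(1+\eta)<2-7\eta$, Lemma~\ref{le:red} applies with $\alpha^2=(2-\varepsilon)L$. The cost is at least $c_0M\ge|S|N^{-\varepsilon}$ for large $N$.\qed

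\medskip
\noindent\textbf{Proof of Theorem~\ref{th:two}:}
(a) Put $\xi=\Delta/(4n)$, $\beta^{-1}=\alpha^{-1}+\xi$ and $t=(\alpha^{-2}+\Delta/n)^{1/2}$. Then $t\ge\beta^{-1}+\xi$, and \eqref{eq:cap} gives $\Pr(|\omega_1|\ge t)\ge\Delta^{(n-1)/2}/(4n)$. Apply a union bound over a $\xi$-net of the sphere with at most $(3/\xi)^n$ points. It yields a set $\mathcal U$ of $O(n^2\ln(3/\xi)\Delta^{-(n-1)/2})$ unit vectors such that $\max_{u\in\mathcal U}|u^\top p|\ge|p|/\beta$ for all $p\in\R^n$.

In \eqref{eq:outer} we have $F(Q)=\max_{y\in\K}y^\top Qy$, since $2^{-b/2}e_j\in\K$ for all $j$. To answer a query $Q$, consider each nonzero $w=Q^{1/2}u$, $u\in\mathcal U$, and let $h_w=\max_{y\in\K}w^\top y$. Run the routine on $\mathcal A_{\rm net}$ with $\{X\succeq0:w^\top Xw\ge1\}$, obtaining $\hat X_w,U_w$. If $y$ attains $h_w$, then $yy^\top/h_w^2$ belongs to this set, so \eqref{eq:exit} gives $U_w\le(1+\xi)/h_w^2$. All agents compute
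\[
y_w=\hat X_ww\big/\big(U_w\,w^\top\hat X_ww\big)^{1/2}.
\]
Since $y_wy_w^\top\preceq\hat X_w/U_w$, we have $y_w\in\K$. Moreover,
\[
y_w^\top Qy_w\ge(w^\top y_w)^2\ge h_w^2/(1+\xi).
\]
By the choice of $\mathcal U$, some $w$ has $h_w^2\ge F(Q)/\beta^2$. Returning the best $y_wy_w^\top$ is therefore a $\theta$-oracle with $\theta=\beta^2(1+\xi)$.

In the outer run, $\min_{\mathcal D}F\le F(Q^*/\varphi(Q^*))\le(r^*)^2$. By \eqref{eq:exit}, the output covers $\K$ and has mean radius at most $\sqrt{\theta U}\le\beta(1+\xi)r^*\le\alpha r^*$. By Lemma~\ref{le:cut}, the load is $O(|\mathcal U|\,n^6b\ln^2(n2^b/\xi))$.

(b) Put $\xi=\Delta/8$ and $\beta^{-2}=\alpha^{-2}(1-\Delta/2)$. Take a $\beta$-separated family of $M+2$ bases with $M\ge1$. Assign the body $\mathcal C_{\X\cup\{M+1\}}$ to $S$ and $\mathcal C_{\Y\cup\{M+2\}}$ to its complement.

Each such body $\mathcal C$ satisfies $n^{-1/2}\mathcal B\subset\mathcal C\subset\mathcal B$. Its polar body has a $\xi$-net $\{v_j\}$ of size at most $(3\sqrt n/\xi)^n\le|S|$. The slabs $(v_j^\top y)^2\le1$ contain $\mathcal C$. A point in all of them has gauge $\|y\|_{\mathcal C}\le1+\xi|y|\le1+\xi\|y\|_{\mathcal C}$, so their intersection lies in $\mathcal C/(1-\xi)$. Alternatively, Proposition~\ref{pr}(v) with tolerance $\xi/\sqrt n$ gives $C_n\Delta^{-(n-1)/2}$ slabs with these properties. Give one slab to each agent, the zero form to spare agents, and round by Lemma~\ref{le:round}.

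If $\X\cap\Y\ne\emptyset$, then $\K$ contains an orthonormal basis scaled by $(1+\xi)^{-1/2}$, so $r^*\ge(1+\xi)^{-1/2}$. Otherwise, $r^*\le1/(\beta(1-\xi))$. Since $(1-\xi)^2/(1+\xi)\ge1-3\xi>\alpha^2/\beta^2$, Lemma~\ref{le:red} gives cost at least $c_0M$.

Finally, $1-\beta^{-4}\le3\Delta$ and $\beta^2\le2\alpha^2$. By Lemma~\ref{le:bases}, the cost is at least
\[
cn^{-2}\max\{(3\Delta)^{-(n-1)/2},e^{cn/\alpha^2}\}-C,
\]
where $C$ also covers the case of fewer than three bases. If $\Delta\le1/9$, the first term of the maximum is at least $\Delta^{-n/8}$. Otherwise $\ln(1/\Delta)\le9/\alpha^2$, and the second is at least $\Delta^{-cn/9}$.\qed

\begin{remark}
The construction also limits sensor selection. In the proof of Theorem~\ref{th:one}(b), take $\X=\Y=\emptyset$. Any set of fewer than $N^{1-\varepsilon}$ agents misses some $\mathcal T_\ell$ entirely. The optimal mean radius for their intersection then exceeds $r^*$ by a factor of at least $\sqrt{(2-\varepsilon)\ln N}$. Thus, the small sets of active constraints used by constraints consensus~\cite{nb} need not exist for \eqref{eq:lj}, even approximately.
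\end{remark}

\section{Conclusions}
This work has quantified the communication needed to go beyond covariance intersection. For large $N$, in the range of dimension and precision of Theorem~\ref{th:one}, its worst-case ratio $\sqrt{2\ln N}$ cannot be improved by a constant factor without nearly linear traffic across balanced cuts. In fixed dimension, the true L-J size can be approached to any accuracy with a load independent of $N$, at a rate that is optimal on large rings up to logarithms. These results concern worst-case inputs and do not count local computation. The sharp threshold for growing dimensions outside the range of Theorem~\ref{th:one}, and the optimal load on expanders, remain open.

\end{document}
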